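# Constrained Group Testing with Few Masks and Short Intersections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many fractionation processes are needed to find up to $k$ active compounds among $n$. In the model of Quint, Scott, Vinodchandran and Worley, each process is a *mask*, and a test is a union of intersections of at most $s$ masks. For fixed $s$, their guarantee of $O(k^2\log n)$ tests assumes $\Omega(k^3\log n)$ random masks. We prove that $O(k^{2/s}\log n)$ masks suffice. For $n\ge k^2$, this is optimal up to a factor $O((\log k)^{1+2/s})$ over all mask sets and all designs that use $k^{O(1)}\log n$ intersections. We also analyze the permutation-based masks that they proposed. Finally, for fixed $k$ and $s\ge3$ and $n\to\infty$, with no limit on the number of tests, we show that the required number of Bernoulli masks of the best density is $k^{1/(s-1)}\log n$, up to factors polynomial in $s$ and $\log k$.

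## 1 Introduction

We ask how small a repertoire of separation processes can support efficient identification of the active compounds in a solution. The solution contains $n$ compounds, of which at most $k$ are active. A test on a sub-solution reports whether it contains an active compound. All tests are chosen in advance and must work for every possible active set.

**Our Motivation.** Quint, Scott, Vinodchandran and Worley [18] observed that a chemist can test only what can be obtained by fractionating and mixing. Their main theorem states that $O(k^2\log n)$ tests, the order of the best known unconstrained designs, still suffice when the available processes are random. However, every process has to be developed, and processes applied in series degrade the sample. We therefore want few processes and short series, as well as few tests.

**The Mask-based Model.** Identify the compounds with $[n]=\{1,\dots,n\}$. We are given $\ell$ *masks* $M_1,\dots,M_\ell\subseteq[n]$. A *term* is an intersection of between $1$ and $s$ masks, and a *test* is a union of terms. A *depth-$s$ design* is a Boolean matrix whose rows are such tests. The depth $s$ is the parameter $s_\cap$ of [18]. As there, we want the design to be a $k$-union-free matrix ($k$-UFM, Definition 1), which guarantees exact recovery.

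**Our Results.**

1. At every depth $s$, a suitable random set of $O(k^{2/s}\log n)$ masks yields a $k$-UFM with $O(k^2\log n)$ rows. For fixed $s$, the Bernoulli masks of [18] achieve this at a suitable density, without any unions (Theorem 4.1).

2. Let $n\ge k^2$. Every $k$-UFM built from $k^{O(1)}\log n$ terms needs $\Omega(k^{2/s}\log n/(\log k)^{1+2/s})$ masks, however they are chosen (Theorem 4.2). The least depth at which $O(\log n)$ masks suffice is $\Theta(\log k)$ (Theorem 4.3).

3. For the permutation-based masks of [18, Section 6], with $s$ fixed and $n\ge4k$, $O(k^{3/s}\log n)$ masks give $O(k^2\log n)$ tests. For $k=n^{o(1)}$, this many masks are necessary up to powers of $\log(k\log n)$ (Theorems 4.1 and 4.4).

4. The restriction on the number of terms in item 2 cannot be dropped. For fixed $k$ and $s\ge3$ and $n\to\infty$, the best exponent of $k$ for Bernoulli masks is $1/(s-1)$, which is smaller than $2/s$. In this regime no mask set has exponent below $2/(2s-1)$ (Theorem 4.5).

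These are improvements in masks and depth. We do not improve the order $k^2\log n$ of the number of tests.

Section 2 reviews earlier work. Section 3 gives the algorithms, Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Background and Related Work

Group testing goes back to Dorfman [7]. The matrices called $k$-UFMs in [18] were introduced by Kautz and Singleton [14], and are also known as $k$-disjunct matrices or cover-free families. They exist with $O(k^2\log n)$ rows, and Porat and Rothschild [17] construct them explicitly. In the other direction, we will use the following bound of D'yachkov and Rykov [8]; see also [10, 19].

**Fact 1.** There is an absolute constant $C_0$ such that, for each fixed $r\ge2$ and all large $\ell$, an $r$-UFM with $\ell$ rows has at most $2^{C_0\ell(\log r)/r^2}$ columns.

Recently Hu and Zhang [12] proved that a $k$-UFM with more columns than rows has at least $(k+1)^2$ rows. These results describe depth $s=1$. Other work restricts tests through a graph [5], by sparsity [11], or to axis-parallel boxes [2].

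The closest work, and the only analysis of the mask model that we know, is [18, Theorem 4.1]. It takes Bernoulli masks of density $p_M$ and a tolerance $\epsilon_1$, and assumes $\ell\ge \ln(3n/\delta)/(p_M\epsilon_1^2)$. In its generator a term is a single mask with probability $1/s$, so its hypothesis $p_{\max}<1/k$ forces $p_M<s/k$. Its bound on the number of tests needs $p_{\min}>0$, that is, $\epsilon_1<p_M$. The theorem therefore applies only when
$$\ell>(k/s)^3\ln n .$$
At depths $2$, $3$ and $4$, we replace $k^3$ by $k$, $k^{2/3}$ and $k^{1/2}$. Our proofs do not rely on that theorem. An analysis of permutation-based masks is announced in [18], but not given there.

We borrow several ideas. The upper bound combines the pairwise-overlap criterion of [14] with AND–OR amplification, as used in locality-sensitive hashing [13]. The main lower bound combines private subsets [10, 19], the rounding of fractional covers [15], and Alon's rank argument for perturbed identity matrices [1]. Section 4.4 uses a sequential coupling in the style of Marton [16], and the duality between entropy inequalities and Brascamp–Lieb inequalities [3]. The question there is related to symmetric multiply intersecting families [4, 9]. In particular, the covering in Theorem 4.5(b) is modeled on a construction of Riordan reported by Ellis and Narayanan [9].

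## 3 Generation and Recovery Algorithms

The generator of [18] draws the length of each intersection uniformly from $\{1,\dots,s\}$. The short intersections then dictate the density of a test. We always draw $s$ masks, and we also fix the number $u$ of terms in a test.

**Algorithm 1 (generation).** The input is the masks and integers $s,u,m$. Produce each of $m$ rows independently as follows.

1. Form $u$ independent terms, each by intersecting $s$ masks drawn uniformly with replacement.
2. Output the union of these terms.

Recovery uses the standard rule, as in [18].

**Algorithm 2 (recovery).** Report every compound that belongs to no negative test.

We consider three random sources of masks.

- **Bernoulli masks of density $p$.** Each mask contains each compound independently with probability $p$.
- **Partition masks with parameters $(q,v)$.** Take $v$ independent uniformly random maps $[n]\to[q]$. The masks are their $qv$ fibers.
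- **Permutation-based masks** [18, Section 6]. For each mask, independently draw a uniform permutation $\pi$ of $[n]$ and a uniform $t\in[n]$. The mask is $\{i:\pi(i)\le t\}$.

## 4 Theoretical Analysis

Throughout, $n>k\ge2$ and $0<\delta<1$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

**Definition 1.** A set *separates* $i$ from $K$ if it contains $i$ and is disjoint from $K$. A Boolean matrix is a *$k$-UFM* if, for every column $i$ and every set $K$ of at most $k$ other columns, some row separates $i$ from $K$.

The *signature* of compound $i$ is $X_i=\{a\in[\ell]:i\in M_a\}$. Put $f_i=|X_i|/\ell$, and let $f_{\min}$ and $f_{\max}$ be the extreme values of $f_i$. Say that a set $K\not\ni i$ *covers* $i$ if every nonempty $S\subseteq X_i$ with $|S|\le s$ is contained in $X_j$ for some $j\in K$.

If a test separates $i$ from $K$, then so does one of its terms. Hence, whenever a depth-$s$ design is a $k$-UFM:

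- its terms themselves form a $k$-UFM;
- no compound is covered by at most $k$ others;
- the signatures are distinct, so $\ell\ge\log_2 n$.

We use the following Chernoff bounds for a binomial variable $Z$ with $w$ trials and mean $\bar Z$. For $0<\epsilon\le1$,
$$\Pr(|Z-\bar Z|>\epsilon\bar Z)\le2e^{-\epsilon^2\bar Z/3},\qquad \Pr(Z<\bar Z/2)\le e^{-\bar Z/8}. \tag{4.1}$$
If the success probability is at most $\beta<\alpha$, then
$$\Pr(Z>\alpha w)\le e^{-w(\alpha-\beta)^2/(2\alpha)}. \tag{4.2}$$

### 4.1 Few Masks Suffice

Put
$$\alpha=(2k)^{-1/s},\qquad m_0=\big\lceil 32k\big((k+1)\ln n+\ln(2/\delta)\big)\big\rceil .$$
Call a mask set *balanced* if $0<f_{\max}^s\le2f_{\min}^s$ and $|X_i\cap X_j|\le\alpha|X_i|$ for all $i\ne j$.

**Lemma 4.1.** *Run Algorithm 1 on a balanced mask set with $u=\lceil 1/(4kf_{\max}^s)\rceil$ and $m\ge m_0$. The output is a $k$-UFM with probability at least $1-\delta/2$.*

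**Proof.** Fix $i$ and a set $K\not\ni i$ of size $k$. A random term contains $i$ with probability $f_i^s$. Given this, it contains a particular $j\in K$ with probability
$$\big(|X_i\cap X_j|/|X_i|\big)^s\le\frac1{2k}.$$
So the term separates $i$ from $K$ with probability at least $f_i^s/2$.

Within a row, let $E_r$ be the event that term $r$ separates $i$ from $K$ and all other terms avoid $K\cup\{i\}$. The other terms do so with probability at least
$$1-(u-1)(k+1)f_{\max}^s\ge1-\frac{k+1}{4k}\ge\frac12 .$$
The events $E_1,\dots,E_u$ are disjoint, and each implies that the row separates $i$ from $K$. The row therefore does so with probability at least $uf_{\min}^s/4\ge1/(32k)$.

For fixed masks the rows are independent. A union bound over $(i,K)$ gives failure probability at most $n^{k+1}e^{-m/(32k)}\le\delta/2$. ∎

**Lemma 4.2.** *Let the masks be independent copies of a random set $M$ such that $\Pr(i\in M)=p>0$ and $\Pr(j\in M\mid i\in M)\le\beta<\alpha$ for all $i\ne j$. Suppose that*
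$$\ell\ge\frac1p\max\Big\{48s^2,\frac{6\alpha}{(\alpha-\beta)^2}\Big\}\ln\frac{8n}{\delta}.$$
*Then, with probability at least $1-\delta/3$, the masks are balanced and $|f_i-p|\le p/(4s)$ for every $i$.*

**Proof.** By (4.1), some $f_i$ is outside the stated range with probability at most $2ne^{-p\ell/(48s^2)}\le\delta/4$. If none is, then
$$(f_{\max}/f_{\min})^s\le\Big(1+\frac2{4s-1}\Big)^s\le e^{2/3}<2 .$$

Now condition on a value of $X_i$ with $|X_i|\ge3p\ell/4$. Then $|X_i\cap X_j|$ is binomial with $|X_i|$ trials and success probability at most $\beta$. By (4.2), it exceeds $\alpha|X_i|$ with probability at most $(\delta/8n)^2$. Summing over ordered pairs adds at most $\delta/64$ to the failure probability. ∎

**Theorem 4.1.** *Let $s\ge1$. In each case below, Algorithm 1 with $m=m_0$ and $u=\lceil1/(4kf_{\max}^s)\rceil$ outputs a $k$-UFM with probability at least $1-\delta$.*

*(a) The masks are Bernoulli of any density $0<p<\alpha$, and*
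$$\ell\ge\frac1p\max\Big\{48s^2,\frac{6\alpha}{(\alpha-p)^2}\Big\}\ln\frac{8n}\delta .$$
*For $p=(1-\frac1{4s})\alpha$, it suffices that $\ell\ge128s^2(2k)^{2/s}\ln(8n/\delta)$, and one may take $u=1$.*

*(b) The masks are partition masks with $q=\lceil2/\alpha\rceil$ and $v=\lceil16\alpha^{-1}\ln(8n/\delta)\rceil$. Here*
$$\ell\le51(2k)^{2/s}\ln(8n/\delta)\qquad\text{and}\qquad u\le3^s .$$

*(c) The masks are permutation-based, $n\ge4k$, and*
$$\ell\ge768(2k)^{2/s}\max\{2s^2,(2k)^{1/s}\}\ln(8n/\delta).$$
*The algorithm is run, and $f_{\max}$ is computed, on the masks of size at most $\alpha n/2$.*

For constant $\delta$, all three cases use $O(k^2\log n)$ tests. In (b) the number of masks is $O(k^{2/s}\log n)$, with a constant independent of $s$.

**Proof.** (of Theorem 4.1.) By Lemma 4.1, it suffices to show that the masks used are balanced with probability at least $1-\delta/2$.

(a) Apply Lemma 4.2 with $\beta=p$. For the special density, $1/p\le4/(3\alpha)$ and $6\alpha/(\alpha-p)^2=96s^2/\alpha$, which gives the stated value of $\ell$. On the event of Lemma 4.2,
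$$f_{\max}^s\ge\Big(1-\frac1{4s}\Big)^{2s}\alpha^s\ge\frac1{4k},$$
so $u=1$.

(b) Every signature has size exactly $v$, so $f_i=1/q$. The overlap $|X_i\cap X_j|$ is binomial with $v$ trials and success probability $1/q\le\alpha/2$. By (4.2), some overlap exceeds $\alpha v$ with probability at most $n^2e^{-\alpha v/8}\le\delta/64$. The bounds on $\ell=qv$ and $u$ follow from $q\le3/\alpha$ and $v\le17\alpha^{-1}\ln(8n/\delta)$.

(c) Let $\tau=\lfloor\alpha n/2\rfloor$. Since $\alpha n/2\ge1$, we have $\tau\ge\alpha n/4$. Each mask is thus retained with probability at least $\alpha/4$. By (4.1), at least $\alpha\ell/8$ masks are retained, except with probability $e^{-\alpha\ell/32}\le\delta/8$.

Given which masks are retained, they are independent and identically distributed. Each contains $i$ with probability $p=(\tau+1)/(2n)\ge\alpha/4$. Given that it contains $i$, it contains $j\neq i$ with probability at most $(\tau-1)/(n-1)\le\alpha/2$. Lemma 4.2 now applies to the retained masks with $\beta=\alpha/2$. The total failure probability is at most $\delta/8+\delta/3<\delta/2$. ∎

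### 4.2 Lower Bounds for Arbitrary Masks

We next show that neither a different mask set nor a different generator can do much better.

**Theorem 4.2.** *Let $n\ge k^2$. Suppose that a depth-$s$ design on $\ell$ arbitrary masks is a $k$-UFM and uses at most $N$ distinct terms. Put*
$$\Lambda=4\ln\frac{4N}{\ln n},\qquad\gamma=(k/\Lambda)^{2/s}.$$
*If $\gamma>6$, then $\ell\ge\gamma\ln n/(17\ln\gamma)$. In all cases,*
$$\ell\ge\frac{(k/\Lambda)^{2/s}}{34\ln k}\,\ln n. \tag{4.3}$$

If $N\le k^{O(1)}\log n$, then $\Lambda=O(\log k)$, and (4.3) matches Theorem 4.1(b) within a factor $O((\log k)^{1+2/s})$. The designs of Theorem 4.1(b) obey this bound on $N$ once their depth is capped at $\lceil\log_2k\rceil$. The cap changes the mask bound by only a constant factor.

Without any assumption on the tests, we may take $N=\ell^s$. Then either $\ell>k^2\ln n$ or $\Lambda=O(s\log(k\log n))$. In both cases,
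$$\ell=\Omega\Big(\frac{k^{2/s}\log n}{\log k\,(\log(k\log n))^{2/s}}\Big).$$
This bound also holds for adaptive procedures that always identify up to $k+1$ active compounds. Such a procedure must distinguish $K$ from $K\cup\{i\}$, so the collection of all terms is a $k$-UFM.

**Proof.** (of Theorem 4.2.) List the terms as $T_1,\dots,T_N$, repeating terms if necessary. They form a $k$-UFM, so $n\le2^N$ and $\Lambda>1$.

*Step 1: discard compounds that a few terms single out.* Let $g$ be the least integer with $\sum_{b\le g}\binom Nb>n/2$. Then $1\le g\le N$. Discard every compound that is the only member of an intersection of fewer than $g$ terms, where the empty intersection is $[n]$. By the minimality of $g$, the set $I$ of remaining compounds has $|I|\ge n/2$.

Put $z=N/g\ge1$. Since $n\ge4$,
$$\sqrt n\le n/2<\sum_{b\le g}\binom Nb\le(ez)^g .$$
Using $\ln(ez)\le2\sqrt z$, we get $\frac12\ln n<2N/\sqrt z$. Hence
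$$\ln(N/g)<\Lambda/2. \tag{4.4}$$

*Step 2: separate fractionally.* Let $\epsilon=\Lambda/k$. We claim that each $i\in I$ has a probability distribution $\nu_i$ on the terms containing $i$ such that
$$\Pr_{T\sim\nu_i}(j\in T)\le\epsilon\quad\text{for every }j\ne i. \tag{4.5}$$

Suppose not. By the minimax theorem, some distribution on $[n]\setminus\{i\}$ gives mass greater than $\epsilon$ to every term containing $i$. Draw $k-1$ compounds independently from it. By (4.4), the expected number of terms that contain $i$ and none of the drawn compounds is at most
$$Ne^{-\epsilon(k-1)}\le Ne^{-\Lambda/2}<g .$$
Fix an outcome with fewer than $g$ such terms. Their intersection contains $i$, and since $i\in I$ it contains another compound. Add that compound to the drawn ones. We now have at most $k$ compounds, all different from $i$, that meet every term containing $i$. This contradicts the $k$-UFM property and proves the claim.

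*Step 3: bound a rank in two ways.* Assume $\gamma>6$. Represent each term $T$ by a set $S_T$ of at most $s$ mask indices, and define
$$P_i(x)=\sum_T\nu_i(T)\prod_{a\in S_T}x_a\qquad(x\in\{0,1\}^\ell).$$
Identify signatures with their indicator vectors. Then $P_i(X_i)=1$, and (4.5) gives $0\le P_i(X_j)\le\epsilon$ for $j\ne i$.

Since $\gamma^s=\epsilon^{-2}\le k^2\le n$, the integer $t=\lfloor\ln n/(s\ln\gamma)\rfloor$ is at least $1$. With $\Delta=st$, we have
$$\gamma^\Delta\le n,\qquad\Delta\ge\frac{\ln n}{2\ln\gamma},\qquad\epsilon^{2t}=\gamma^{-\Delta}.$$
Let $B$ be the $I\times I$ matrix with entries $B_{ij}=P_i(X_j)^t$. The absolute value of the trace of a real matrix is at most the sum of its singular values. By Cauchy–Schwarz, therefore,
$$\operatorname{rank}B\ge\frac{(\operatorname{tr}B)^2}{\sum_{i,j}B_{ij}^2}\ge\frac1{1/|I|+\gamma^{-\Delta}}\ge\frac{\gamma^\Delta}3 .$$
On $\{0,1\}^\ell$, each $P_i^t$ is a linear combination of multilinear monomials of degree at most $\Delta$. Hence
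$$\gamma^\Delta/3\le\operatorname{rank}B\le\sum_{b\le\Delta}\binom\ell b .$$
If $\Delta>\ell$, the right side is at most $2^\Delta$, which contradicts $\gamma>6$. So $\Delta\le\ell$, and the right side is at most $(e\ell/\Delta)^\Delta$. Taking $\Delta$th roots gives
$$\ell\ge\frac{\gamma\Delta}{3e}\ge\frac{\gamma\ln n}{17\ln\gamma}.$$

For $\gamma>6$, (4.3) follows from $\ln\gamma\le2\ln k$. For $\gamma\le6$, it follows from $\ell\ge\log_2n$. ∎

We can also locate the depth at which the dependence on $k$ disappears.

**Theorem 4.3.** *(a) For every $\epsilon>0$, there is a $k$-UFM with $O(k^2\log n)$ rows that is a design of depth $O_\epsilon(\log k)$ on at most $(1+\epsilon)\log_2n+O_\epsilon(1)$ masks. Each test is a union of $k^{O_\epsilon(1)}$ terms.*

*(b) Let $n\ge k^2$, and let $C$ be a positive integer. If a depth-$s$ design on at most $C\log_2n$ masks is a $k$-UFM, then $s\ge\ln k/\ln(4eC)$.*

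**Proof.** (a) Choose $0<\eta<1/2$ with $1-H(\eta)>1/(1+\epsilon)$, where $H$ is the binary entropy in bits. For even $\ell$, greedy selection gives at least
$$\binom{\ell}{\ell/2}2^{-H(\eta)\ell}\ge\frac{2^{(1-H(\eta))\ell}}{\ell+1}$$
subsets of $[\ell]$ of size $\ell/2$ whose pairwise symmetric differences have size greater than $\eta\ell$. This number reaches $n$ for some even $\ell\le(1+\epsilon)\log_2n+O_\epsilon(1)$.

Use $n$ of these sets as signatures. Then $f_i=1/2$ and $|X_i\cap X_j|\le(1-\eta)|X_i|$. The masks are balanced for $s=\lceil\eta^{-1}\ln(2k)\rceil$, and Lemma 4.1 applies with $u\le2^s$.

(b) Split $[\ell]$ into $g=4Cs$ blocks of size at most $\lceil\ell/g\rceil$. If $k<\binom gs$, we are done, because $\binom gs\le(4eC)^s$.

Otherwise, each compound $i$ has a union $U$ of $s$ blocks on which no other compound has the trace $X_i\cap U$. Indeed, if every such union had a second compound with the same trace, these at most $k$ compounds would cover $i$. Counting unions and traces,
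$$n\le k\,2^{s\lceil\ell/g\rceil}\le n^{1/2}n^{1/4}2^s .$$
Thus $k\le\sqrt n\le4^s$, which again gives the claim. ∎

### 4.3 Permutation-Based Masks

The exponent $3/s$ in Theorem 4.1(c) is forced by the mask distribution. The proof uses a selection step that we will need again.

Suppose that $k=n^{o(1)}$ and that, given the mask densities, all entries of the mask matrix are independent. Set aside $k$ disjoint pools of $\lfloor(n-1)/k\rfloor$ compounds, none containing compound $1$. To *select a compound for* $U\subseteq[\ell]$, open an unused pool and take its first compound whose signature contains $U$.

If each signature contains $U$ with probability at least $n^{-1/2}$, a selection fails with probability at most $\exp(-n^{1/2-o(1)})$. So up to $k$ such selections all succeed w.h.p., even when each $U$ depends on $X_1$ and on the earlier selections. The entries of a selected compound outside $U$ remain independent, with their original distribution.

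**Theorem 4.4.** *Fix $s\ge1$, and let $k=n^{o(1)}$. Put*
$$L=\ln(k\ln n),\qquad g=\Big\lfloor\Big(\frac{k}{(s+1)\lceil4sL\rceil}\Big)^{1/s}\Big\rfloor,\qquad h=\Big\lfloor\frac{\ln n}{8sL}\Big\rfloor .$$
*If $1\le\ell\le g^3h$, then w.h.p. no depth-$s$ design on $\ell$ permutation-based masks is a $k$-UFM.*

Together with $\ell\ge\log_2n$, this shows that $\Omega_s(k^{3/s}\log n/L^{1+3/s})$ such masks are necessary.

**Proof.** Generate mask $a$ by drawing $\xi_a$ uniformly from $[0,1]$ and including each compound independently with probability $\xi_a$. Its size is uniform on $\{0,\dots,n\}$, and given its size it is a uniform subset. Since $\ell\le k^3\ln n$, this model is within total variation distance $\ell/(n+1)=o(1)$ of the permutation model. We may therefore work with it.

Note that $L\to\infty$, $h\to\infty$ and $\ell\le e^{3L}$. Hence w.h.p. every $\xi_a$ is at least $e^{-4L}$. Call $a$ *light* if $\xi_a<1/g$, and *heavy* otherwise. The number of light indices in $X_1$ is binomial with mean $\ell/(2g^2)\le gh/2$, so w.h.p. it is at most $gh$. Condition on densities and a signature $X_1$ with these two properties. Split the light indices of $X_1$ into $g$ groups of size at most $h$.

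For each $0\le j\le s$ and each of the $g^j$ ordered $j$-tuples of groups, select $\lceil4sL\rceil g^{s-j}$ compounds for the union of the tuple. A signature contains that union with probability at least $e^{-4Lsh}\ge n^{-1/2}$. The number of selections is $(s+1)\lceil4sL\rceil g^s\le k$.

Let $S\subseteq X_1$ be nonempty, with $j$ light indices and at most $s-j$ heavy ones. Fix a $j$-tuple of groups containing its light indices. Each compound selected for this tuple has all of $S$ in its signature with probability at least $g^{-(s-j)}$, independently of the others. So none does with probability at most $e^{-4sL}$.

There are at most $\ell^s\le e^{3sL}$ sets $S$. Thus w.h.p. the selected compounds cover compound $1$. ∎

### 4.4 Trading Tests for Masks

Theorem 4.2 weakens when the number of terms is exponential in a power of $k$. We now show that fewer masks really do suffice in that range.

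Write $D(\cdot\|\cdot)$ for relative entropy in nats, and $d(x\|y)$ for its value on Bernoulli distributions. Let $\mu_p^J$ be the Bernoulli$(p)$ product measure on the coordinates $J$. Put $\phi(x,y)=x\ln(x/y)-x+y\ge0$. Since $d(x\|y)=\phi(x,y)+\phi(1-x,1-y)$ and $\ln8>2$,
$$d(x\|y)\ge x\quad\text{whenever }x\ge8y. \tag{4.6}$$

The first lemma says that disjoint sparse random sets behave almost like independent ones.

**Lemma 4.3.** *Let $s\ge2$, $0<r<1/(2s^2)$ and $\theta=1-2s^2r$. Independently assign each element of $[k]$ to at most one of the sets $W^1,\dots,W^s$, choosing each set with probability $r$. Then, for all functions $F_1,\dots,F_s:2^{[k]}\to[0,1]$,*
$$\mathbb E\prod_{j=1}^sF_j(W^j)\le\prod_{j=1}^s\big(\mathbb E F_j(W^j)\big)^\theta .$$

**Proof.** Let $\mu$ be the law of one element's assignment, viewed on $\{0,e_1,\dots,e_s\}\subset\{0,1\}^s$. For any distribution $\nu$ on this set, put $\nu_j=\nu(e_j)$ and $\Sigma=\sum_{j=1}^sd(\nu_j\|r)$. We first prove
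$$D(\nu\|\mu)\ge\theta\Sigma. \tag{4.7}$$

Suppose that all $\nu_j\le8r$. The functions $\phi(x,r)$ and $d(x\|r)$ vanish at $x=r$, as do their first derivatives. Their second derivatives are $1/x$ and $1/(x(1-x))$. Hence $\phi(x,r)\ge(1-8r)d(x\|r)$ on $[0,8r]$. Since $D(\nu\|\mu)$ is the sum of $\phi(\nu(\omega),\mu(\omega))$ over all outcomes $\omega$,
$$D(\nu\|\mu)\ge\sum_{j=1}^s\phi(\nu_j,r)\ge(1-8r)\Sigma\ge\theta\Sigma .$$

Suppose instead that $\max_j\nu_j>8r$. By (4.6), $\sum_j\nu_j\le s\Sigma$. The ratio $\mu/\mu_r^{[s]}$ is at most $1$ at the zero vector, and equals $(1-r)^{-(s-1)}\le e^{2sr}$ at each $e_j$. Subadditivity of entropy gives
$$\Sigma\le D(\nu\|\mu_r^{[s]})\le D(\nu\|\mu)+2sr\sum_j\nu_j\le D(\nu\|\mu)+2s^2r\Sigma .$$
This proves (4.7).

Now take positive functions $G_j$ on $\{0,1\}$, and let $\nu(\omega)$ be proportional to $\mu(\omega)\prod_jG_j(\omega_j)$. By (4.7) and the Gibbs variational inequality,
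$$\begin{aligned}
\ln\mathbb E_\mu\prod_jG_j&=\sum_j\mathbb E_\nu\ln G_j-D(\nu\|\mu)\\
&\le\theta\sum_j\big(\mathbb E_\nu\ln G_j^{1/\theta}-d(\nu_j\|r)\big)\le\theta\sum_j\ln\mathbb E_\mu G_j^{1/\theta}.
\end{aligned}$$
Thus $\mathbb E\prod_jG_j\le\prod_j\|G_j\|_{1/\theta}$. By continuity, this holds for nonnegative functions as well.

The norm inequality extends to $k$ elements by induction. Fix the assignment of the first element, apply the induction hypothesis to the others, and then apply the one-element inequality to the resulting conditional norms. Finally, $F_j^{1/\theta}\le F_j$, so $\|F_j\|_{1/\theta}\le(\mathbb EF_j)^\theta$. ∎

For $s\ge3$, define
$$p_*=\frac1{16s^2\ln(2ks)},\qquad R=(15ks)^{-1/(s-1)} .$$

**Lemma 4.4.** *Let $s\ge3$, and let $Q$ be a distribution on $\{0,1\}^k$ whose marginals satisfy*
$$D(Q_J\|\mu_{p_*}^J)\le R|J|\quad\text{for every }J\subseteq[k]. \tag{4.8}$$
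*Then the support of $Q$ contains $s$ vectors, not necessarily distinct, whose bitwise AND is zero.*

**Proof.** Put $r=8p_*$. We first couple $Y\sim Q$ and $W\sim\mu_r^{[k]}$ so that
$$\Pr(Y_i>W_i)\le R\quad\text{for every }i. \tag{4.9}$$

Fix an ordering $\sigma$ of $[k]$, and take independent uniform variables $U_i\in[0,1]$. Generate the coordinates in the order $\sigma$. Let $q_i$ be the conditional probability under $Q$ that $Y_i=1$, given the coordinates already generated. Set $Y_i=\mathbf 1[U_i\le q_i]$ and $W_i=\mathbf 1[U_i\le r]$. These vectors have the required laws. By (4.6),
$$\Pr(Y_i>W_i)=\mathbb E(q_i-r)_+\le\mathbb E\,d(q_i\|p_*)=:c_i(\sigma).$$
For every initial segment $J$ of $\sigma$, the chain rule and (4.8) give $\sum_{i\in J}c_i(\sigma)\le R|J|$.

Given nonnegative weights $w_i$ with sum $1$, let $\sigma$ list the coordinates by decreasing weight. Summation by parts gives $\sum_iw_ic_i(\sigma)\le R$. By the minimax theorem, there is a distribution on orderings with $\mathbb E_\sigma c_i(\sigma)\le R$ for all $i$. The corresponding mixture of couplings satisfies (4.9).

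Draw disjoint sets $W^1,\dots,W^s$ as in Lemma 4.3. Each has law $\mu_r^{[k]}$. Given these sets, draw $Y^1,\dots,Y^s$ independently, with $Y^j$ distributed as $Y$ given $W=W^j$. Almost surely, every $Y^j$ lies in the support of $Q$.

Suppose that coordinate $i$ equals $1$ in every $Y^j$. At most one $W^j$ contains $i$, so $Y^j_i>W^j_i$ for at least $s-1$ indices $j$. For a fixed choice of $s-1$ indices, apply Lemma 4.3 with $F(W)=\Pr(Y_i>W_i\mid W)$ at those indices and the constant $1$ at the remaining index. By (4.9) and a union bound, the AND is nonzero with probability at most
$$ksR^{\theta(s-1)}=ks(15ks)^{-\theta},\qquad\text{where }\theta=1-\frac1{\ln(2ks)} .$$
Since $\ln(2ks)>2$, we have $1/\theta\le1+2/\ln(2ks)$. Hence $(2ks)^{1/\theta}\le2e^2ks\le15ks$, and the probability is at most $1/2$. ∎

**Theorem 4.5.** *Fix $k\ge2$ and $s\ge3$, and let $n\to\infty$.*

*(a) Take*
$$\ell=\big\lceil128s^2\ln(2ks)\,(15ks)^{1/(s-1)}\ln n\big\rceil$$
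*Bernoulli masks of density $p_*$. Then Algorithm 1, with $u=1$ and a suitable $m=O_{k,s}(\log n)$, outputs a $k$-UFM w.h.p.*

*(b) Fix any density $0<p<1$ and any $\lambda$ with*
$$0<\lambda\le\frac1{16s}\Big(\frac k{3\ln k}\Big)^{1/(s-1)} .$$
*Then w.h.p. no depth-$s$ design on $\lfloor\lambda\ln n\rfloor$ Bernoulli masks of density $p$ is a $k$-UFM.*

*(c) There is an absolute constant $c>0$ such that, for all large $n$, every depth-$s$ design that is a $k$-UFM has*
$$\ell\ge c\,\frac{k^{2/(2s-1)}}{s+\ln k}\,\ln n ,$$
*whatever its masks.*

The saving in (a) is necessarily paid for in tests. By (4.3), the constant in $m$ must grow at least as $\exp(k^{\Omega_s(1)})$.

**Proof.** (of Theorem 4.5.) (a) Here $\ell=\lceil8\ln n/(p_*R)\rceil$. By (4.1), all signatures satisfy
$$|X_i|\ge p_*\ell/2\ge4\ln n/R,$$
except with probability $n^{1-1/R}=o(1)$.

Fix $i$ and a set $J\not\ni i$ of size $b$, where $1\le b\le k$. Condition on a value of $X_i$ with $w=|X_i|\ge4\ln n/R$. The vectors $(\mathbf 1[j\in M_a])_{j\in J}$, for $a\in X_i$, are $w$ independent samples from $\mu_{p_*}^J$. Let $Q^{i,J}$ be their empirical distribution. The method of types [6, Theorem 11.2.1] gives
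$$\Pr\big(D(Q^{i,J}\|\mu_{p_*}^J)>Rb\big)\le(w+1)^{2^b}e^{-wRb}\le(\ell+1)^{2^k}n^{-4b}.$$
For each $b$ there are at most $n^{b+1}$ pairs $(i,J)$. The total failure probability is therefore at most $k(\ell+1)^{2^k}n^{-2}=o(1)$. So w.h.p. $Q^{i,K}$ satisfies (4.8) for every $i$ and every $k$-set $K\not\ni i$. Fix masks with these properties.

The distributions satisfying (4.8) form a compact set. The probability that $s$ independent samples from $Q$ have zero AND is continuous in $Q$, and it is positive on this set by Lemma 4.4. It is therefore at least some $\kappa=\kappa(k,s)>0$.

Given that a random term contains $i$, its masks are $s$ independent uniform elements of $X_i$. The term thus separates $i$ from $K$ with probability at least $\rho=\kappa(p_*/2)^s$. With $m=\lceil(k+2)\ln n/\rho\rceil$ rows, the failure probability is at most $n^{k+1}e^{-\rho m}\le1/n$.

(b) Put
$$h=\Big\lfloor\frac{\ln n}{2s\ln(1/p)}\Big\rfloor,\qquad g=\lceil8s\lambda p\ln(1/p)\rceil .$$
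For large $n$ we have $gh\ge2p\ell$, so w.h.p. $|X_1|\le gh$. Split $X_1$ into $g$ groups of size at most $h$. The selection step of Section 4.3 applies to any set of at most $sh$ indices, because $p^{sh}\ge n^{-1/2}$. If $g=1$, a single compound selected for $X_1$ covers compound $1$. So assume $g\ge2$, which implies $g\le16s\lambda p\ln(1/p)$.

For each ordered $(s-1)$-tuple of groups, with union $U$, select $t=\lceil\ln(2g)/p\rceil$ compounds for $U$. Each index in $X_1\setminus U$ is missing from all $t$ signatures with probability at most $1/(2g)$, independently of the other indices. So w.h.p. at most $h$ indices are missing. Select one more compound for $U$ together with the missing indices.

Every set of the form $U\cup\{a\}$ with $a\in X_1$ now lies in a selected signature. Hence the selected compounds cover compound $1$. It remains to count them. For $s\ge3$ we have $p^{s-2}\ln^{s-1}(1/p)\le1$, because $p\ln^2(1/p)\le1$ and $p\ln(1/p)\le1/e$. The latter inequality also gives $2g\le16s\lambda$. Since $16s\lambda\le k$, the number of selections is
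$$g^{s-1}(t+1)\le\frac{3g^{s-1}\ln(2g)}p\le3(16s\lambda)^{s-1}\ln(16s\lambda)\le k .$$

(c) Let $r=\lfloor k^{1/(2s-1)}\rfloor$. If $r=1$, the claim follows from $\ell\ge\log_2n$. Otherwise split $[\ell]$ into $r^2$ blocks of size at most $\lceil\ell/r^2\rceil$.

For each ordered $(s-1)$-tuple of blocks, with union $U$, classify the compounds by their traces $X_i\cap U$. Call $i$ *exposed for $U$* if $X_i$ is not contained in the union of at most $r$ other signatures from its class. The exposed signatures of one class are the columns of an $r$-UFM with $\ell$ rows.

Suppose that $i$ is exposed for no $U$. For each tuple, take at most $r$ other members of its class whose signatures together contain $X_i$. This gives at most $r^{2s-1}\le k$ compounds. Consider $S\subseteq X_i$ with $1\le|S|\le s$, and pick $a\in S$. Some $U$ contains $S\setminus\{a\}$. One of the signatures chosen for that $U$ contains $a$, and hence all of $S$. So these compounds cover $i$, which is impossible.

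Every compound is therefore exposed for some $U$. By Fact 1,
$$n\le r^{2s-2}\cdot2^{(s-1)\lceil\ell/r^2\rceil}\cdot2^{C_0\ell(\log r)/r^2}.$$
Taking logarithms and using $r\ge\frac12k^{1/(2s-1)}$ proves the claim for large $n$. ∎

### 4.5 Recovery

For completeness, we record the standard fact [14, 18] that turns these designs into identification schemes.

**Proposition 4.1.** *If the test matrix is a $k$-UFM and the active set $K$ has at most $k$ elements, then Algorithm 2 returns $K$.*

**Proof.** An active compound lies in no negative test, so it is reported. If $i\notin K$, some test separates $i$ from $K$. That test is negative and contains $i$, so $i$ is not reported. ∎

## 5 Conclusions

With intersections of depth $s$, the usual $O(k^2\log n)$ tests can be assembled from $O(k^{2/s}\log n)$ masks. For $n\ge k^2$ and designs with $k^{O(1)}\log n$ terms, no mask set improves on this by more than a power of $\log k$. Uniformly random thresholds raise the exponent to $3/s$ in the range of Theorem 4.4. Thus it pays to choose where each fractionation is cut.

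Two gaps remain. The first is the logarithmic factor between Theorems 4.1 and 4.2. At $s=1$, closing it would determine the order of the number of rows of disjunct matrices. The second concerns fixed $k$ and $s\ge3$, with $n\to\infty$ and no limit on the tests. There we determined the exponent $1/(s-1)$ for Bernoulli masks, but for arbitrary masks we only place it between $2/(2s-1)$ and $1/(s-1)$. We have not optimized constants or evaluated the generator on chemical data.
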